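# A Short Proof of the Complexity of Edge Counting in Eulerian State Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** real-time search (edge counting); domain properties (Eulerian graphs); worst-case analysis (cuts, last exits).

## Abstract

Edge counting is the real-time search algorithm that always executes a least-used action of its current state. Koenig and Simmons proved that it reaches a goal in a Eulerian state space after at most $e \times gd(s_{start}) - gd(s_{start})^2$ action executions, however ties are broken. Here $e$ is the number of actions and $gd(s_{start})$ is the goal distance of the start state. Their proof carries an invariant on multisets through every step of the algorithm. We prove the same bound from the final counter values, using one chain of three inequalities whose ends coincide. The proof also shows that the bound still holds if the goal distance is measured without regard to the directions of the actions.

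## 1 Introduction

A real-time search algorithm [Korf, 1990] alternates between a small amount of planning and the execution of an action. Edge counting is one of the simplest examples: it counts how often it has executed each action and always picks one with the smallest count. [Koenig and Simmons, 1996] showed that it can need exponentially many action executions in general, but at most

$$e \times gd(s_{start}) - gd(s_{start})^2$$

in Eulerian state spaces. This bound, their Theorem 9, is the main technical result behind their conclusion that gridworlds and sliding tile puzzles are too easy as testbeds. Its proof compares the multisets of incoming and outgoing counts of every state, in an induction over time with nested case distinctions.

We know of no other proof of the full statement. Related bounds are known for

- rotor walks, in which every state serves its actions in a fixed cyclic order [Bhatt *et al.*, 2002], [Yanovski *et al.*, 2003], [Florescu *et al.*, 2016]; and
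- walks on undirected graphs in which both directions of an edge share one counter [Cooper *et al.*, 2011].

The simplest of these arguments that we know is in [Florescu *et al.*, 2016, Theorem 6.1]. It divides a rotor walk into excursions from the start state, shows that no excursion repeats an action, and shows that the region covered grows with each excursion. The resulting bound is $e$ times the diameter, without the quadratic correction. The argument also depends on the cyclic order. For example, on the undirected path $0,1,2,3$, edge counting can visit the states

$$0,1,0,1,2,1,2,3,$$

and so execute the action from 1 to 2 twice without returning to the start in between.

Our proof needs neither multisets nor excursions. We let the algorithm stop, group the states by their final counts, and compare how often each group was left and entered. Two ideas come from earlier work. The first is to balance traversals across a cut, which we recall from the analyses of ant walks in [Wagner *et al.*, 1999] and of parallel rotor walks in [Dereniowski *et al.*, 2014]. The second is to look at last exits, which goes back to [van Aardenne-Ehrenfest and de Bruijn, 1951] and is also used in [Florescu *et al.*, 2016]. Our observation is that the last exit uses up all the slack in the cut inequality, which determines every count on the cut exactly.

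## 2 Notation

A state space is a finite directed graph with $n$ vertices ("states") and $e$ edges ("actions"). Loops and parallel actions are allowed. $A(s)$ is the set of actions that start in state $s$. There is a start state $s_{start}$ and a non-empty set of goal states. The goal distance $gd(s)$ is the length of a shortest directed path from $s$ to a goal state. Like Koenig and Simmons, we assume that all goal distances are finite. We write $g := gd(s_{start})$.

Edge counting keeps a value $V(a)$ for every action $a$, initially zero. Beginning in $s_{start}$, it repeats the following steps until its current state $s$ is a goal state.

| Edge Counting | |
|---|---|
| action selection step | choose any $a \in A(s)$ with minimal $V(a)$ |
| value update step | $V(a) := V(a)+1$ |
| action execution step | move along $a$ |

Our performance measure is the number of action executions, which is the sum of all values. Ties may be broken differently on every visit to a state.

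## 3 Worst-Case Results

We begin with two elementary facts that hold in all state spaces, and then turn to Eulerian ones.

### 3.1 General State Spaces

The **height** $h(s)$ of a state $s$ is the value of the action that was executed most recently in $s$, or zero if none has been executed there. In particular, goal states have height zero.

**Lemma 1** *At all times, $h(s)-1 \le V(a) \le h(s)$ for all states $s$ and all $a \in A(s)$.*

**Proof:** This is clear if no action has been executed in $s$. Each execution in $s$ sets one value to the current minimum of the values in $A(s)$ plus one. This minimum never decreases, and it was $h(s)-1$ just before the most recent execution. Hence no value in $A(s)$ is below $h(s)-1$, and none has been set to more than $h(s)$. ∎

**Lemma 2** *Edge counting reaches a goal state.*

**Proof:** Otherwise, among the states that are visited infinitely often, choose one with the smallest goal distance. By Lemma 1, all of its actions are executed infinitely often. One of them leads to a state with a smaller goal distance, a contradiction. ∎

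From now on, all values and heights are those at the end of the run.

### 3.2 Undirected and Eulerian State Spaces

**Definition 1** *A state space is **Eulerian** if the in-degree of every state equals its out-degree.*

Undirected state spaces, with each edge read as two opposite actions, are a special case. In a Eulerian state space, equally many actions leave and enter any set $U$ of states. To see this, sum out-degree minus in-degree over $U$ and note that the actions inside $U$ cancel.

Let $H$ be the largest height. For $k = 1,\dots,H$, define

$$U_k := \{s : h(s) \ge k\},$$

and let the **cut** $C_k$ be the set of actions that leave or enter $U_k$. The set $U_k$ contains no goal state, and some action has been executed in it. Let $a_k$ be the last action of the run that is executed in a state of $U_k$. It leaves $U_k$, since otherwise the run would execute another action there.

**Lemma 3** *In a Eulerian state space, the following holds for $k=1,\dots,H$: the start state is in $U_k$, the action $a_k$ has value $k$, and all other actions in $C_k$ have value $k-1$. Furthermore, the cuts $C_1,\dots,C_H$ are pairwise disjoint.*

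In other words, $H$ disjoint cuts separate the start from the goals, and all values on them are known.

**Proof:** Suppose that $m$ actions leave $U_k$, so that $m$ actions enter it. By Lemma 1, the leaving actions have values of at least $k-1$, and the entering actions have values of at most $k-1$. Since $a_k$ is the last action executed in its state, its value is the height of that state, which is at least $k$. Finally, departures from $U_k$ and entries into $U_k$ alternate along the run. Therefore,

$$m(k-1)+1 \;\le \sum_{a \text{ leaves } U_k} V(a) \;\le\; 1+\sum_{a \text{ enters } U_k} V(a) \;\le\; 1+m(k-1).$$

The two ends agree, so equality holds throughout. The middle equality says that the run leaves $U_k$ once more than it enters it, so it starts in $U_k$. The outer equalities say that $V(a_k)=k$ and that all other actions in $C_k$ have value $k-1$.

Now suppose that an action belongs to both $C_k$ and $C_l$, where $k<l$. Its value is at least $l-1 \ge k$, so it is $a_k$. But $a_k$ leads from a state of height $V(a_k)=k$ to a lower state, and thus has no endpoint in $U_l$, a contradiction. ∎

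**Theorem 1** (Koenig and Simmons) *In a Eulerian state space, edge counting reaches a goal state after at most $e \times gd(s_{start}) - gd(s_{start})^2$ action executions, however ties are broken.*

**Proof:** From each cut $C_k$, take $a_k$ and one action that enters $U_k$. By Lemma 3, they have values $k$ and $k-1$, and these $2H$ actions are distinct. By Lemma 1, every other action has a value of at most $H$. The number of action executions is therefore at most

$$\sum_{k=1}^{H}(2k-1) + (e-2H)H \;=\; H(e-H). \tag{1}$$

A shortest path from $s_{start}$ to a goal state consists of $g$ distinct actions. It starts inside $U_k$ and ends outside, so it contains more actions that leave $U_k$ than actions that enter it. Since $C_k$ has equally many of both kinds, $C_k$ contains an action on the path and an action off the path. The cuts are disjoint, so $H \le g$ and $H \le e-g$. Consequently,

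$$g(e-g) - H(e-H) \;=\; (g-H)(e-g-H) \;\ge\; 0. \qquad ∎$$

This completes the proof of the bound. For completeness, we also verify its tightness, using the example from Theorem 8 of [Koenig and Simmons, 1996].

**Theorem 2** (Koenig and Simmons) *For all $n > g \ge 1$, the bound of Theorem 1 is attained in some undirected state space with $n$ states and $gd(s_{start})=g$. Over undirected or Eulerian state spaces with $e \le n^2$, the worst-case number of action executions is $\Theta(n^3)$.*

**Proof:** Take a complete undirected graph on $n-g$ states, which has $b=(n-g)(n-g-1)$ actions. Attach an undirected path $v_0,\dots,v_g$ to one of its states $v_0$, so that $e=b+2g$. The start state is $v_0$ and the only goal state is $v_g$. Fix a closed walk from $v_0$ that uses each of the $b$ actions once (a Euler tour).

In round $i=1,\dots,g$, follow this tour, walk along the path to $v_i$, and return to $v_0$ unless $i=g$. Every non-goal state serves its actions in a fixed cyclic order, so this is a run of edge counting. Its length is

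$$gb + 2\bigl(1+\dots+(g-1)\bigr) + g \;=\; gb+g^2 \;=\; eg-g^2.$$

For $g=\lfloor n/2 \rfloor$, this is $n^3/8+O(n^2)$. Conversely, Theorem 1 bounds every run by $eg \le n^3$ if $e \le n^2$. ∎

## 4 Another Distance Measure

The cuts in Lemma 3 contain the actions in both directions, which yields a stronger bound. Let $u(s)$ be the distance from $s$ to the nearest goal state when directions are ignored, and write $u := u(s_{start})$.

**Theorem 3** *In a Eulerian state space, edge counting reaches a goal state after at most $u(e-u)$ action executions, and $u(e-u) \le g(e-g)$.*

**Proof:** Even a path that ignores directions has to cross all of the disjoint cuts $C_1,\dots,C_H$ to get from $s_{start}$ to a goal state. Hence $H \le u$.

The sets $\{s : u(s) \ge j\}$ for $j=1,\dots,u$ also contain the start state and no goal state. Their cuts are disjoint, since an action changes $u(s)$ by at most one. The shortest-path argument in the proof of Theorem 1, applied to these sets, gives $u \le g$ and $u \le e-g$. Altogether,

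$$H \le u \le \min(g,\,e-g) \le e/2.$$

Both claims follow from (1) and the fact that $x(e-x)$ is increasing for $x \le e/2$. ∎

The gain can be large. Consider a directed cycle on $n \ge 2$ states with a loop at every state, in which the goal is the predecessor of the start. Theorem 1 gives $n^2-1$, whereas Theorem 3 gives $2n-1$. Random walks behave similarly: in a Eulerian graph, the expected commute time between two states is at most $e$ times their undirected distance [Boczkowski *et al.*, 2016, Lemma 4.1].

## 5 Conclusion

We have proved the bound of Koenig and Simmons at full strength, with arbitrary tie breaking, arbitrary goal sets, and the exact quadratic term.

The elementary steps have counterparts in their report. Our Lemma 1 reproves their Lemmas 1 and 2, our Lemma 2 reproves the termination part of their Theorem 4, and they also arrive at the sum (1). The simplification concerns the difficult part. The chain of inequalities in Lemma 3 replaces their Lemmas 3 to 5, including the eight time-dependent families of multisets and the induction that maintains them. It also shows what the Eulerian property is needed for: it puts the same number $m$ at both ends of the chain.
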